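# Hierarchical Coded Caching with User-Specific Demand Sets: Tension Between the Layers and the Memory That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer caching network, a server broadcasts to $K_1$ mirrors, and each mirror broadcasts to $K_2$ users. Karamchandani, Niesen, Maddah-Ali, and Diggavi showed that both layers can run at approximately their minimum rates simultaneously when every user may request every file of a large library. We ask how far this extends when each user requests from its own, arbitrary, set of files.

We show that it fails by a factor of order $\min\{K_2,\sqrt{K_1}\}$, even if the user caches are enlarged by any fixed factor below two. This order is tight in the worst case when the caches of both layers are enlarged by factors above one. In contrast, enlarge the user caches by any fixed factor above two, and the mirror caches by any fixed factor above one. Then, for all demand sets, one scheme brings both rates within a constant factor of their separate minima at the original cache sizes. For $L$ layers with caches only at the users, the threshold is $L$. All comparisons are with arbitrary, possibly nonlinear, codes.

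## I. Introduction

Content delivery networks store files in tiers: at an origin server, at regional mirrors, and on user devices. Coded caching [2] uses this storage to make one transmission useful to users with different requests. With several tiers, the same stored bits must serve several links, and a placement that suits one link need not suit another.

Karamchandani, Niesen, Maddah-Ali, and Diggavi [1] asked whether there is such a *tension* between the server rate and the mirror rate. They assumed a common library with at least as many files as users. They showed that one scheme attains both minima up to a factor of $60$ and an additive constant. Zhang et al. [3] lowered the factor to $48$, and further schemes for this network appear in [4], [5].

In practice, language, subscription, and taste restrict each user to a different part of the library. Such *demand sets* have been studied for a single layer, under particular overlap patterns. These include common plus group-specific files [6], [7], symmetric overlaps [8], and disjoint popularity levels [9]. To our knowledge, their effect on the tension between layers has not been determined.

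Two questions arise. Does the conclusion of [1] survive? If not, how much additional memory restores it? Comparing a scheme with an optimum that has less memory is a classical device from paging [10].

It may seem that doubling the user caches must suffice, since a user could keep one optimal placement for each layer. However, the layers are in series. A mirror must compute its message from the server's message, and a good server code may leave the mirror unable to decode any requested file. Two separately optimal codes therefore cannot simply be run together.

In this work, we show that two is nevertheless the threshold. A simple example has polynomial tension at every smaller factor. The main effort goes into showing that no example survives a larger factor, given slightly more mirror memory. The proof converts an arbitrary server code into an uncoded placement. It then uses a multicast code in which each mirror's message is a small subset of the server's packets.

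Section II defines the problem, and Section III recalls the cut-set bound. Section IV states the results. Section V constructs the scheme, and Section VI proves the theorems. Appendix A contains the lower bounds, and Appendices B and C analyze the server link.

## II. Problem Setting

We use the network of [1]. A server holds independent, uniformly distributed files $W_n$, $n\in[N]=\{1,\dots,N\}$, of $F$ bits each. An error-free broadcast link connects it to $K_1$ mirrors. Each mirror has its own error-free broadcast link to $K_2$ users.

The only change is that user $u$ has a nonempty *demand set* $\mathcal D_u\subseteq[N]$, known in advance. The model of [1] has $\mathcal D_u=[N]$ and $N\ge K_1K_2$. We place no restriction on $N$.

During placement, mirror $i$ stores $U_i$, of at most $M_1F$ bits, and user $u$ stores $Z_u$, of at most $M_2F$ bits. During delivery, each user requests a file $d_u\in\mathcal D_u$, and the request matrix $\mathbf d$ is announced. The server sends $X^{\mathbf d}$, of at most $R_1F$ bits. From $(X^{\mathbf d},U_i)$, mirror $i$ computes and sends $Y_i^{\mathbf d}$, of at most $R_2F$ bits. Its user $u$ decodes from $(Y_i^{\mathbf d},Z_u)$. All maps may be nonlinear and randomized.

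A rate pair is feasible if some sequence of codes has vanishing error probability for every request matrix as $F\to\infty$. Let $\mathcal R^\star(M_1,M_2)$ be the closure of the set of feasible pairs. The separate minima of the two layers are

$$R_t^\star=\inf\{R_t:(R_1,R_2)\in\mathcal R^\star(M_1,M_2)\},\qquad t=1,2.$$

**Definition 1.** For enlargement factors $\lambda_1,\lambda_2\ge1$, the *tension* of an instance is

$$\tau=\inf_{(R_1,R_2)\in\mathcal R^\star(\lambda_1M_1,\lambda_2M_2)}\ \max\left\{\frac{R_1}{R_1^\star+1},\ \frac{R_2}{R_2^\star+1}\right\}.$$

For given $K_1,K_2,\lambda_1,\lambda_2$, let $\tau^\star$ be the supremum of $\tau$ over $N$, $M_1$, $M_2$, and the demand sets.

The minima $R_t^\star$ always refer to the original memories. The added ones allow for an additive gap, as in [1]. In these terms, [1] bounds $\tau$ by an absolute constant in its model, with $\lambda_1=\lambda_2=1$.

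## III. Preliminaries

Throughout, $0<\epsilon\le1/4$ and $m=\max\{M_2,1\}$. In constructions we ignore rounding, since $O(1)$ leftover bits can be sent uncoded.

In converse arguments, we condition entropies on the randomness of the code and divide by $F$. There are finitely many variables, and the normalized entropies lie in $[0,N]$. We may therefore pass to a subsequence along which all of them converge, and we write $H$ and $I$ for the limits. These obey the Shannon inequalities, and each file has entropy one. By Fano's inequality, the decoding constraints hold exactly. A second passage to the limit lets us take $R_1=R_1^\star$ or, separately, $R_2=R_2^\star$.

We recall the cut-set argument of [1], [2]. Let $S$ be a set of users attached to $s$ mirrors, and suppose that there are pairwise disjoint sets $E_u\subseteq\mathcal D_u$, $u\in S$, each of size $T$. Over $T$ request matrices, these users can decode all $T|S|$ files. Hence

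$$T|S|\le TR_1^\star+sM_1+|S|M_2. \tag{1}$$

If $s=1$, cutting below the mirror also gives

$$T|S|\le TR_2^\star+|S|M_2. \tag{2}$$

## IV. Main Results

**Theorem 1.** *Let $\kappa=\min\{K_2,\lfloor\sqrt{K_1}\rfloor\}$. Below, $c$ depends only on $\lambda_1$ and $\lambda_2$.*

- *(a) If $\lambda_1\ge1$ and $1\le\lambda_2<2$, then $\tau^\star\ge(2-\lambda_2)\kappa/8$.*
- *(b) If $\lambda_1>1$ and $\lambda_2>1$, then $\tau^\star\le c\kappa$.*
- *(c) If $\lambda_1>1$ and $\lambda_2>2$, then $\tau^\star\le c$.*

Thus, for fixed $\lambda_1>1$, the worst-case tension drops from $\Theta(\kappa)$ to $O(1)$ as $\lambda_2$ crosses two. Below the threshold, it can grow as the cube root of the number of users. We do not determine its order at $\lambda_2=2$, and our upper bounds do not cover $\lambda_1=1$ or $\lambda_2=1$.

Part (a) comes from the following example.

**Example 1** (*Regions and interests*). The library consists of disjoint blocks $A_1,\dots,A_{K_1},B_1,\dots,B_{K_2}$ of $b$ files each. User $j$ of mirror $i$ requests from $A_i\cup B_j$. Think of $A_i$ as regional content and of $B_j$ as an interest shared across regions. Appendix A shows that every code satisfies

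$$\frac{R_1}{K_1}+\frac{R_2}{K_2}\ge1-\frac{M_1+M_2}{2b}. \tag{3}$$

Take $b=M_2=1$, $M_1=0$, $K_1=\kappa^2$, and $K_2=\kappa$. If each user stores its regional file, the server sends only the $\kappa$ interest files, so $R_1^\star\le\kappa$. If each user stores its interest file, a mirror sends only its regional file, so $R_2^\star\le1$. By (3), any fixed user memory below two forces $R_1=\Omega(\kappa^2)$ or $R_2=\Omega(\kappa)$.

Part (c) follows from a stronger statement with no additive term.

**Theorem 2.** *For all $N,K_1,K_2,M_1,M_2$, all demand sets, and $0<\epsilon\le1/4$,*

$$\left(\frac{38}{\epsilon^3}R_1^\star,\ \frac{19}{\epsilon^2}R_2^\star\right)\in\mathcal R^\star\big((1+28\epsilon)M_1,\ (2+8\epsilon)M_2\big).$$

*This pair is achieved with centralized uncoded placement and XOR delivery.*

Doubling is needed only when users of the same mirror have different demand sets.

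**Corollary 1.** *If all users of each mirror have the same demand set, which may vary between mirrors, then*

$$\left(\frac{38}{\epsilon^3}R_1^\star,\ \frac{37}{\epsilon^2}R_2^\star\right)\in\mathcal R^\star\big((1+28\epsilon)M_1,\ (1+7\epsilon)M_2\big).$$

The threshold two is the number of layers. Consider a tree with $L$ layers of broadcast links, no memory at intermediate nodes, and memory $M$ at each user. Let $R_t$ bound the rate of every link in layer $t$, and let $R_t^\star$ be its separate minimum. Define the tension at user memory $\lambda M$ as before, taking the maximum over all layers.

**Theorem 3.** *Fix $L\ge2$, and consider such trees with arbitrary demand sets. If $1\le\lambda<L$, the tension is unbounded. With user memory $L(1+2\epsilon)M$, the rates $R_t=2^{L+2}\epsilon^{-2}R_t^\star$, $t\in[L]$, are simultaneously achievable.*

## V. Caching Schemes

We first give the multicast code. We then describe a plan for each layer and combine the two plans.

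### A. Nested Multicast

**Lemma 1.** *Consider a forest with internal nodes at levels $1,\dots,h$, roots at level $1$, and users as leaves at level $h+1$. Each internal node $w$ at level $s$ has a set $C_w$ of at most $n_s$ files. Each user is idle or requests a file that lies in the sets of all its ancestors.*

*For every $\mu\ge0$, there is an uncoded placement of size at most $h\mu$ per user, and a delivery by packets computed from the requested files alone, such that:*

1. *Each active user decodes from packets of total rate at most one.*
2. *The packets needed by all users below a node at level $s$ have total rate at most $2n_s/\max\{\mu,1\}$.*

For $h=1$, the construction is a variant of that of Yan et al. [11]. Here we need it to be efficient at every level at once.

*Proof.* If $\mu\le1$, let the packets be the distinct requested files. Otherwise, intersect each set with those of its ancestors, so that we may assume $n_1\ge\dots\ge n_h$. If $n_h\le\mu$, each user stores its parent's whole set, and nothing is sent. In the remaining case, let $q_s$ be the power of two in $[n_s/\mu,2n_s/\mu)$, and put $q_{h+1}=1$.

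A *label* $a$ assigns an element of $\mathbb Z_{q_{s-1}/q_s}$ to each node at level $s\ge2$. Split each file into equal subfiles $W_n[a]$, one per label. Let $a(u)$ be the restriction of $a$ to the path from the root to user $u$. It ranges over a set $\Gamma$ of size $q_1$ that is the same for all users.

For each ancestor $w$, user $u$ stores the subfiles of $C_w$ whose labels vanish on its path strictly below $w$. If $w$ is at level $s$, this takes at most $n_s/q_s\le\mu$ memory.

For $\gamma\in\Gamma$, let $a^{u,\gamma}$ be $a$ with $a(u)$ overwritten by $\gamma$. For each root, label $a$, and $\gamma\in\Gamma$, form the packet

$$\bigoplus_{u:\ a(u)=0}W_{d_u}[a^{u,\gamma}],$$

where $u$ ranges over the active users below that root.

Suppose that distinct users $u$ and $u'$ appear in one packet, and let $w$ be their lowest common ancestor. Then $d_{u'}\in C_w$. Overwriting the path of $u'$ leaves the zeros on the path of $u$ below $w$ intact. Thus $u$ has stored the term of $u'$ and can cancel it. As $a$ and $\gamma$ vary with $a(u)=0$, user $u$ obtains every subfile of $W_{d_u}$.

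The packets of one root have total rate at most $q_1$. Users below a node at level $s$ need only those for which $a$ vanishes from the root down to that node. These labels form a fraction $q_s/q_1$ of all labels, so the rate is at most $q_s$. Taking $s=h+1$ gives the first claim. ∎

**Example 2** (*Regional catalogs*). Let $M_1=0$, let $K_2$ be large, and give all users of a mirror the same catalog of $n\ll N$ files. Coding across all users with the full library, as in scheme B of [1], gives a mirror rate of about $N/M_2$. Coding separately for each mirror gives a server rate of about $K_1n/M_2$. Lemma 1, with $h=2$ and $\mu=M_2/2$, gives $R_1\le4N/M_2$ and $R_2\le4n/M_2$ together, however the catalogs overlap.

### B. A Plan for the Second Layer

**Lemma 2.** *Each mirror $i$ has a set $S_i$ of its users and a set $C_i$ of files such that*

$$|S_i|\le\frac{2R_2^\star}{\epsilon},\qquad |C_i|\le\frac{3mR_2^\star}{\epsilon},$$

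*and each of its users $u\notin S_i$ satisfies $|\mathcal D_u\setminus C_i|\le(1+\epsilon)M_2$.*

*Proof.* Let $T=\lfloor(1+\epsilon)M_2\rfloor+1\le9m/4$. Choose a maximal family of pairwise disjoint $T$-element sets $E_u\subseteq\mathcal D_u$ belonging to distinct users of the mirror. Let $S_i$ be these users and $C_i$ the union of their sets. Maximality gives the last claim. By (2), $|S_i|\le(1+\epsilon)R_2^\star/\epsilon$. Since $|C_i|=T|S_i|$, both size bounds follow. ∎

### C. A Plan for the First Layer

The corresponding statement for the server link must account for the shared mirror memories. It is proved in Appendices B and C.

**Lemma 3.** *There are a file set $G$ with $|G|\le5mR_1^\star/\epsilon^2$, fractions $\xi_{i,n}\in[0,1]$, and a division of the users into ordinary and exceptional ones, such that:*

1. *With mirror memory $(1+28\epsilon)M_1$ and server rate $69R_1^\star/\epsilon^2$, every mirror $i$ stores the first $\xi_{i,n}$ fraction of each file $n$ and decodes the files requested by its exceptional users.*
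2. *Every ordinary user $u$ of mirror $i$ satisfies*
$$\sum_{n\in\mathcal D_u\setminus G}(1-\xi_{i,n})\le(1+4\epsilon)M_2.$$
3. *Each mirror $i$ has at most $33R_1^\star/\epsilon+M_1/m$ exceptional users, and at most $2M_1/\epsilon$ files with $\xi_{i,n}>0$.*

### D. The Combined Scheme

The server and the mirrors run the scheme of Lemma 3. A user $u$ of mirror $i$ keeps up to two large stores:

- If $u$ is ordinary, its *first store* holds the last $1-\xi_{i,n}$ fraction of each file $n\in\mathcal D_u\setminus G$.
- If $u\notin S_i$, its *second store* holds all files in $\mathcal D_u\setminus C_i$.

Call a request of $u$ for file $n$ *held* if $u$ is exceptional or $n\notin G$. In that case, the mirror knows every bit that the user lacks. Call the other requests *relayed*; they are for files in $G$.

If $u\notin S_i$ and $n\notin C_i$, the second store serves the request. All other requests fall into four types. Each use of Lemma 1 below has $\mu=\epsilon M_2$, so that $\max\{\mu,1\}\ge\epsilon m$.

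1. **Held, $u\in S_i$.** The mirror sends the missing bits directly.

2. **Held, $u\notin S_i$, $n\in C_i$.** The mirror applies Lemma 1 with $h=1$ and file set $C_i$, in two runs. The run for exceptional users uses the decoded files. The run for ordinary users uses the files with all bits outside the mirror's stored prefixes set to zero. Since the placement is uncoded, one placement supports both runs.

3. **Relayed, $u\in S_i$.** The server applies Lemma 1 with $h=1$ and file set $G$ to all such users. Each mirror forwards the packets that its users need.

4. **Relayed, $u\notin S_i$, $n\in C_i$.** The server applies Lemma 1 with $h=2$, with $G$ at the root and $C_i$ at mirror $i$. Again, each mirror forwards only the packets that its users need.

### E. Achievable Rates

A user outside $S_i$ needs at most $(2+5\epsilon)M_2$ memory for its stores and $3\epsilon M_2$ for types 2 and 4. A user in $S_i$ needs at most $(1+5\epsilon)M_2$ in total.

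The server transmits for Lemma 3 and for types 3 and 4, so

$$R_1\le\frac{69R_1^\star}{\epsilon^2}+2\cdot\frac{2|G|}{\epsilon m}\le\frac{38R_1^\star}{\epsilon^3}. \tag{4}$$

On a mirror link, types 1 and 3 cost at most one per user in $S_i$. Types 2 and 4 comprise three runs of Lemma 1. Hence

$$R_2\le\max_i|S_i|+3\cdot\frac{2\max_i|C_i|}{\epsilon m}\le\frac{19R_2^\star}{\epsilon^2}. \tag{5}$$

## VI. Proofs of the Main Results

### A. Proof of Theorem 2 and Corollary 1

Theorem 2 follows from Section V-E.

For the corollary, consider mirror $i$ and the construction in Lemma 2. If $S_i$ is empty, its users store their whole demand set and need nothing else. Otherwise, suppose that some user lies outside $S_i$. The part of the common demand set outside $C_i$ has fewer than $T\le|C_i|$ files, and we add it to $C_i$. This empties the second store and at most doubles $|C_i|$. The user memory is now at most $(1+7\epsilon)M_2$, and (5) becomes $R_2\le37R_2^\star/\epsilon^2$. ∎

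### B. Proof of Theorem 1

For (a), use Example 1 with $b=M_2=1$ and $M_1=0$, on $\kappa^2$ mirrors with $\kappa$ users each. Any additional mirrors and users repeat existing regions and interests. This preserves $R_1^\star\le\kappa$ and $R_2^\star\le1$. Applying (3) to the original subnetwork at the enlarged memories gives

$$1-\frac{\lambda_2}{2}\le\tau\left(\frac{\kappa+1}{\kappa^2}+\frac2\kappa\right)\le\frac{4\tau}{\kappa}.$$

Part (c) follows from Theorem 2 by taking $\epsilon$ small enough.

For (b), choose $\epsilon$ with $1+29\epsilon\le\lambda_1$ and $1+6\epsilon\le\lambda_2$. We give schemes in which each user keeps at most one large store and at most $2\epsilon M_2$ further memory. Implied constants depend only on $\epsilon$.

Suppose first that $3mR_2^\star/\epsilon\le\epsilon M_1$. Then mirror $i$ can also store all of $C_i$. Users outside $S_i$ keep only the second store, and the mirror serves their remaining requests by Lemma 1. Users in $S_i$ are served as before. The bounds (4) and (5) still hold, so $\tau=O(1)$.

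Otherwise $M_1/m=O(R_2^\star)$, and three schemes are available.

- Keep only the first stores, and serve all requests as in types 1 and 3. This gives $R_1=O(R_1^\star)$ and $R_2\le K_2$.
- Do the same, but serve the held requests of ordinary users as in type 2, with file set $\{n:\xi_{i,n}>0\}$. Those with $\xi_{i,n}=0$ need no transmission. Forwarding the relayed packets costs $O(R_1^\star)$. By part 3 of Lemma 3, $R_2=O(R_1^\star+M_1/m)=O(R_1^\star+R_2^\star)$.
- Keep only the second stores. The server prepares a separate message for each mirror, serving $S_i$ directly and the other users by Lemma 1 on $C_i$. This gives $R_2=O(R_2^\star)$ and $R_1=O(K_1R_2^\star)$.

Consequently,

$$\tau=O\left(1+\min\left\{K_2,\ \frac{R_1^\star}{R_2^\star+1},\ \frac{K_1R_2^\star}{R_1^\star+1}\right\}\right).$$

The product of the last two terms is at most $K_1$, so $\tau=O(\kappa)$. ∎

### C. Proof of Theorem 3

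The lower bound is proved in Appendix A.

For achievability, note that (2) holds at every transmitting node, because intermediate nodes have no memory. Put $m=\max\{M,1\}$. For each node $w$ transmitting in layer $t$, the proof of Lemma 2 gives a set $S_w$ of at most $2R_t^\star/\epsilon$ users below $w$ and a set $C_w$ of at most $3mR_t^\star/\epsilon$ files.

Let $J(u)$ be the set of layers in which the ancestor $w$ of $u$ has $u\notin S_w$. For each such ancestor, $u$ stores $\mathcal D_u\setminus C_w$. This takes at most $L(1+\epsilon)M$ memory. Any remaining request of $u$ lies in all these sets $C_w$.

For each nonempty $J\subseteq[L]$, apply Lemma 1 with $\mu=\epsilon M$ to the users with $J(u)=J$, using the forest of their ancestors in the layers of $J$. This takes at most $L\epsilon M$ further memory. Users with $J(u)=\emptyset$ receive their files uncoded. Every node forwards just the packets needed below it.

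At a node $w$ in layer $t$, each of the $2^{L-1}$ sets $J\ni t$ contributes rate at most $6R_t^\star/\epsilon^2$. The users with $t\notin J(u)$ lie in $S_w$ and contribute at most one each. The total is at most $2^{L+2}R_t^\star/\epsilon^2$. ∎

## Appendix A: Lower Bounds

### A. Two Layers

In Example 1, choose $2b$ request matrices over which every user requests its whole demand set. Let $X$ and $Y_i$ collect the corresponding messages of the server and of mirror $i$. We identify a block with its contents.

User $j$ of mirror $i$ recovers $A_i$ and $B_j$ from $Y_i$ and its cache, and $Y_i$ is a function of $(X,U_i)$. Therefore

$$2b-M_2\le I(A_i,B_j;Y_i)\le M_1+I(A_i;X)+I(B_j;Y_i\mid A_i).$$

Since the blocks are independent,

$$\sum_iI(A_i;X)\le H(X)\le2bR_1,\qquad \sum_jI(B_j;Y_i\mid A_i)\le H(Y_i)\le2bR_2.$$

Averaging the first inequality over $i$ and $j$ proves (3). ∎

### B. $L$ Layers

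Let $\kappa$ be a positive integer, and give each node transmitting in layer $t$ exactly $K_t=\kappa^{L+1-t}$ children. The files are $A_{t,j}$, for $t\in[L]$ and $j\in[K_t]$. The user with address $(j_1,\dots,j_L)$ requests one of $A_{1,j_1},\dots,A_{L,j_L}$. Let $M=1$.

If every user stores its file $A_{t,j_t}$, a link in layer $t$ carries at most $t-1+\sum_{s>t}K_s$ files. Hence $R_t^\star+1\le LK_t/\kappa$.

Now take any code with memory $\lambda$, and $L$ request matrices that exhaust every demand set. Let $V_t$ collect the messages sent in layer $t$ on a given user's path. The choice of this link depends only on $j_1,\dots,j_{t-1}$, and $V_L$ is a function of $V_t$. By the chain rule,

$$L-\lambda\le\sum_{t=1}^LI(A_{t,j_t};V_t\mid A_{1,j_1},\dots,A_{t-1,j_{t-1}}).$$

Averaged over $j_t$, term $t$ is at most $LR_t/K_t$. Thus $\sum_tR_t/K_t\ge1-\lambda/L$. The tension is therefore at least $(L-\lambda)\kappa/L^3$, which is unbounded in $\kappa$. ∎

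## Appendix B: From a Code to a Placement

The next lemma extracts file weights and uncoded cache allocations from an optimal server code. Each file requested on a given schedule either has weight at least its request frequency, or is almost fully stored.

The sliding-window inequality in the proof is of the kind proved in [12] and applied to caching in [9]. Nested minimizers are a standard tool for submodular functions; see [13].

**Lemma 4.** *Fix a periodic sequence of request matrices. There are nonnegative numbers $v_n$, $x_{i,n}$, $z_{u,n}$ with*

$$\sum_nv_n\le\frac{R_1^\star}{\epsilon},\qquad\sum_nx_{i,n}\le M_1,\qquad\sum_nz_{u,n}\le M_2$$

*for all $i$ and $u$, such that the following holds. If user $u$ of mirror $i$ requests file $n$ at least once in every $k$ consecutive rounds, then*

$$v_n\ge1/k\qquad\text{or}\qquad x_{i,n}+z_{u,n}\ge1-\epsilon.$$

*Proof.* Let $p$ be the period, and let $X^t=(X_1,\dots,X_t)$ be the server messages in $t$ consecutive rounds. All information quantities below are averaged over the $p$ starting rounds. For any file set $J$,

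$$H(X_{t+1}\mid X^t,W_J)\le H(X_{t+1}\mid X_2,\dots,X_t,W_J)=H(X_t\mid X^{t-1},W_J).$$

Hence $H(X^t\mid W_J)/t$ is nonincreasing in $t$.

*Weights.* Put $J_0=\emptyset$. For $t=1,\dots,p$, let $J_t$ minimize

$$\epsilon|J|+H(X^t\mid W_J)$$

over $J\supseteq J_{t-1}$. Put $J_{p+1}=[N]$, and call $J_t\setminus J_{t-1}$ *batch $t$*. Set $v_n=1/t$ on batch $t\le p$, and $v_n=0$ on batch $p+1$.

Let $\phi_0=R_1^\star$ and $\phi_t=H(X^t\mid W_{J_t})/t$. Comparing $J_t$ with the candidate $J_{t-1}$ gives

$$\frac{\epsilon|J_t\setminus J_{t-1}|}{t}\le\frac{H(X^t\mid W_{J_{t-1}})}{t}-\phi_t\le\phi_{t-1}-\phi_t.$$

Summing over $t\le p$ proves the bound on $\sum_nv_n$.

*Ordering the files.* For every subset $J$ of batch $t$, minimality of $J_{t-1}$ gives

$$I(W_J;X^{t-1}\mid W_{J_{t-1}})\le\epsilon|J|. \tag{6}$$

For $t=1$ this is trivial. Order the files batch by batch, and write $W_{\prec n}$ for the files preceding $n$. For $n$ in batch $t$, put

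$$c_n=I(W_n;X^{t-1}\mid W_{\prec n}).$$

By (6), in any ordering of a batch, the first $k$ values $c_n$ sum to at most $\epsilon k$.

Given a probability vector $(a_n)$ on the batch, order the batch by decreasing $a_n$. Summation by parts gives $\sum_na_nc_n\le\epsilon$. By the minimax theorem for finite games, there is a random ordering of the batch with $\mathbb Ec_n\le\epsilon$ for all its files. Choose such an ordering for every batch.

*Allocations.* For $n$ in batch $t$, let $\Pi_n=(X^{t-1},W_{\prec n})$. With expectations over the ordering, define

$$x_{i,n}=\mathbb E\,I(W_n;U_i\mid\Pi_n),\qquad z_{u,n}=\mathbb E\,I(W_n;Z_u\mid U_i,\Pi_n),$$

where $i$ is the mirror of $u$. If $n'$ follows $n$, then $\Pi_{n'}$ contains $(\Pi_n,W_n)$. Telescoping therefore gives $\sum_nx_{i,n}\le H(U_i)\le M_1$ and $\sum_nz_{u,n}\le H(Z_u)\le M_2$.

Finally, suppose that $u$ requests $n$ in every $k$ consecutive rounds and that $v_n<1/k$. If $n$ lies in batch $t$, then $t-1\ge k$ or $t-1=p$. In either case, $X^{t-1}$ includes a round in which $u$ requests $n$. Thus $H(W_n\mid\Pi_n,U_i,Z_u)=0$, and

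$$x_{i,n}+z_{u,n}=\mathbb E\,H(W_n\mid\Pi_n)=1-\mathbb Ec_n\ge1-\epsilon.\qquad∎$$

## Appendix C: Proof of Lemma 3

Write $R=R_1^\star$ and $T=\lceil m/\epsilon\rceil$, so that $4\le T\le5m/(4\epsilon)$. We construct lists of files, let the users cycle through them, and apply Lemma 4 once.

### A. Selecting the Exceptional Users

Start with an empty file set $G_0$ and an empty user set $V_0$. Process the mirrors in turn. At mirror $i$, choose a maximal family of pairwise disjoint $T$-element sets $E_u\subseteq\mathcal D_u\setminus G_0$ belonging to distinct users. Let $Q_i$ be these users and $\mathcal E_i$ the union of their sets. If $|\mathcal E_i|\ge4M_1$, add $\mathcal E_i$ to $G_0$, add $Q_i$ to $V_0$, and reset $Q_i$ and $\mathcal E_i$ to be empty.

At the end, $|G_0|=T|V_0|$. The users in $V_0$ have total memory at most $|G_0|/4$, and so do their mirrors. By (1),

$$|V_0|\le2R,\qquad|G_0|\le2TR. \tag{7}$$

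Call the users remaining in the sets $Q_i$ *delegates*. They satisfy

$$|Q_i|\le4M_1/T\le4\epsilon M_1/m. \tag{8}$$

The exceptional users are the delegates and the users in $V_0$. For every ordinary user $u$ of mirror $i$, maximality shows that

$$P_u=\mathcal D_u\setminus(G_0\cup\mathcal E_i)$$

has fewer than $T$ files.

### B. Lists for the Delegates

This step concerns only mirrors with $Q_i\ne\emptyset$. If there is one, then $M_1>1$, so $\Lambda=\lceil6M_1\rceil\le7M_1$.

A *list system* at mirror $i$ is a family of pairwise disjoint, possibly empty, sets $\mathcal L_u\subseteq\mathcal D_u$, $u\in Q_i$. Its size is $\sum_u|\mathcal L_u|$. It is *admissible* for weights $(w_n)$ if $w_n|\mathcal L_u|\le1$ whenever $n\in\mathcal L_u$. Deleting files or decreasing weights preserves admissibility.

*First lists.* We raise weights uniformly, as in the covering algorithm of Bar-Yehuda and Even [14]. Start with $y_n=0$ for all $n$, and process the mirrors in turn.

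At mirror $i$, let $\theta_i$ be the largest $\theta\ge0$ for which some list system of size $\Lambda$ is admissible for $(y_n+\theta)$. Choose such a system $(\mathcal L'_u)$, and raise $y_n$ by $\theta_i$ on its $\Lambda$ files. If no such $\theta$ exists, put $\theta_i=0$ and take empty lists.

From now on, $y$ denotes the final weights. Since weights only increased, no system of size at least $\Lambda$ at mirror $i$ is admissible for $(y_n+\theta)$ with $\theta>\theta_i$.

*Second lists.* At mirror $i$, put

$$w_n=y_n+\theta_i+\frac1{4(N+1)}.$$

Choose a list system $(\mathcal L_u)$ maximizing

$$\prod_{u\in Q_i}\left(\frac1{|\mathcal L_u|!}\prod_{n\in\mathcal L_u}\frac1{w_n}\right),$$

a potential of Rosenthal's type [15]. Let $t_u=|\mathcal L_u|+1$. No local change increases the potential, which has three consequences.

- Deleting $n$ from $\mathcal L_u$ shows that $w_n|\mathcal L_u|\le1$. The system is therefore admissible, and its size is below $\Lambda$.
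- Adding an unlisted file $n\in\mathcal D_u$ to $\mathcal L_u$ shows that $w_n\ge1/t_u$.
- Moving $n\in\mathcal D_u$ from another list $\mathcal L_{u'}$ to $\mathcal L_u$ shows that $|\mathcal L_{u'}|\le t_u$.

With (8), the first gives

$$\sum_{u\in Q_i}t_u\le\Lambda+|Q_i|\le8M_1. \tag{9}$$

The other two show that, for every $u\in Q_i$ and $n\in\mathcal D_u$,

$$w_n\ge1/t_u,\quad\text{or}\quad n\in\mathcal L_{u'}\text{ for some }u'\in Q_i\text{ with }|\mathcal L_{u'}|\le t_u. \tag{10}$$

### C. Applying Lemma 4

Each ordinary user cycles through $P_u$. Each delegate interleaves three cycles, through $E_u$, $\mathcal L'_u$, and $\mathcal L_u$. Unused turns are filled with a fixed valid request. A file on a list of length $k$ is then requested in every $3k$ consecutive rounds.

Apply Lemma 4 to this schedule. Transfer the delegates' allocations to their mirror by setting

$$\bar x_{i,n}=x_{i,n}+\sum_{u\in Q_i}z_{u,n}.$$

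By (8),

$$\sum_n\bar x_{i,n}\le(1+4\epsilon)M_1. \tag{11}$$

Call $n$ *resident* at mirror $i$ if $\bar x_{i,n}\ge1-\epsilon$. A mirror has at most $8M_1/3\le\Lambda/2$ resident files. For a file $n$ on a delegate's list of length $k$, Lemma 4 shows that

$$n\text{ is resident at its mirror},\quad\text{or}\quad3v_n\ge1/k. \tag{12}$$

This bounds the weights $y$. At least $\Lambda/2$ of the files in each raise are not resident at the mirror concerned. By admissibility and (12), each such file $n$ has weight at most $3v_n$ immediately after the raise. For a fixed $n$, the raises that end at or below $3v_n$ total at most $3v_n$. Hence

$$\sum_ny_n=\Lambda\sum_i\theta_i\le6\sum_nv_n\le\frac{6R}{\epsilon}. \tag{13}$$

### D. The Ordinary Users

Let $G=G_0\cup\{n:v_n\ge1/(3T)\}$. By (7),

$$|G|\le2TR+\frac{3TR}{\epsilon}\le\frac{5mR}{\epsilon^2}.$$

Define

$$\xi_{i,n}=\begin{cases}\min\{1,\ \bar x_{i,n}/(1-2\epsilon)\}&\text{if }\bar x_{i,n}\ge\epsilon,\\0&\text{otherwise.}\end{cases}$$

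By (11), at most $2M_1/\epsilon$ of these fractions are nonzero at each mirror. Since $1/(1-2\epsilon)\le1+4\epsilon$, they occupy at most $(1+12\epsilon)M_1$ memory. Resident files are stored in full.

Let $u$ be an ordinary user of mirror $i$, and let $n\in\mathcal D_u\setminus G$. Then $n\in P_u\cup\mathcal E_i$ and $v_n<1/(3T)$. Lemma 4 and (12) give $\bar x_{i,n}+z_{u,n}\ge1-\epsilon$. In both cases of the definition of $\xi_{i,n}$, this implies

$$1-\xi_{i,n}\le\frac{z_{u,n}}{1-2\epsilon}.$$

Summing over $n$ proves part 2 of the lemma.

### E. The Exceptional Users

Let $V$ consist of $V_0$ and all delegates $u\in Q_i$ with $\theta_it_u>1/4$. By (7), (9), and (13),

$$|V|\le2R+32M_1\sum_i\theta_i\le\frac{33R}{\epsilon}.$$

Together with (8), this completes part 3. The server sends the files requested by $V$ uncoded.

Put $g_n=2y_n+3v_n$, so that $\sum_ng_n\le15R/\epsilon$. Consider a delegate $u\notin V$ and a file $n\in\mathcal D_u$ that is not resident at its mirror $i$. We claim that $g_n\ge1/t_u$. Both $\theta_i$ and $1/(4(N+1))$ are at most $1/(4t_u)$, so the first alternative in (10) gives $y_n\ge1/(2t_u)$. The second alternative gives $3v_n\ge1/t_u$ by (12).

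Assign $u$ to class $j=\lceil\log_2t_u\rceil$, and reserve for it a slice of mirror memory of size $\epsilon2^j$. By (9), the slices occupy at most $16\epsilon M_1$ at each mirror. The total mirror memory is thus at most $(1+28\epsilon)M_1$.

Every nonresident request in class $j$ lies in $G^{(j)}=\{n:g_n\ge2^{-j}\}$. Treat the slices of class $j$, across all mirrors, as the users in Lemma 1, with $h=1$, $\mu=\epsilon2^j$, and file set $G^{(j)}$. The mirrors then decode these requests at a total server rate of at most

$$\sum_{j\ge0}\frac{2|G^{(j)}|}{\epsilon2^j}=\frac2\epsilon\sum_n\ \sum_{j\ge0:\,2^{-j}\le g_n}2^{-j}\le\frac4\epsilon\sum_ng_n\le\frac{60R}{\epsilon^2}.$$

Adding the uncoded transmissions gives at most $69R/\epsilon^2$. This proves part 1. ∎

## References

[1] N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, 2016. arXiv:1403.7007.

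[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] L. Zhang, Z. Wang, M. Xiao, G. Wu, Y.-C. Liang, and S. Li, "Decentralized caching schemes and performance limits in two-layer networks," arXiv:1606.09076.

[4] Y. Kong, Y. Wu, and M. Cheng, "Centralized hierarchical coded caching scheme over two-layer networks," arXiv:2205.00233.

[5] R. Pandey, C. Rajput, and B. S. Rajan, "Coded caching for hierarchical two-layer networks with coded placement," arXiv:2312.15024.

[6] C. Zhang, S. Wang, V. Aggarwal, and B. Peleato, "Coded caching with heterogeneous user profiles," arXiv:2201.10646.

[7] F. Brunero and P. Elia, "On the optimality of coded caching with heterogeneous user profiles," arXiv:2210.06066.

[8] F. Brunero and P. Elia, "Unselfish coded caching can yield unbounded gains over symmetrically selfish caching," arXiv:2109.04807.

[9] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563.

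[10] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[11] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[12] J. Jiang, N. Marukala, and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," *IEEE Trans. Inf. Theory*, 2014.

[13] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[14] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, 1981.

[15] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, 1973.
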